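# Excess Capacity and Unforgeable Backdoors

Claude

*Autonomous unpublished manuscript*

## Abstract

A backdoor in a classifier is *undetectable* if no efficient auditor can tell the model from a clean one. It is *unforgeable*, or non-replicable, if seeing it activated on some inputs does not help an outsider activate it on others. Against an auditor who reads the weights, the known construction with both properties requires that models be passed through a program obfuscator.

We obtain both properties for ordinary least squares, even when the auditor also reads the training set. Our adversary never touches the learner and never edits an input or a label. It exchanges a vanishing fraction of the training examples for other genuine examples. This writes a signature verifier into the excess capacity of a model that would otherwise be correct on every input.

We also determine how much capacity this takes. For polynomial regression of large constant degree with $p$ parameters, the attack works at sample sizes from $p^{1+\varepsilon}$ to $p^{3/2-\varepsilon}$, assuming that tensor PCA and the short integer solution problem are hard. For a model with random parity features, learning parity with noise replaces tensor PCA and the range extends to $p^{2-\varepsilon}$.

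Finally, we give unconditional detection algorithms showing that the exponents $3/2$ and $2$ are both optimal.

## 1 Introduction

Goldwasser, Kim, Vaikuntanathan and Zamir [8] showed that backdoors in learned models can carry cryptographic guarantees. They gave two incomparable kinds of construction. The first attaches a signature verifier to the model. Its triggers cannot be forged, but the verifier is visible to anyone who reads the weights. The second tampers with the random coins of the learner. It survives inspection of the weights, but its trigger is a fixed vector that can be copied after one use. Kalavasis et al. [12] combined the two guarantees by assuming that honest training ends with indistinguishability obfuscation.

To our knowledge, it has remained open whether the output of a standard learning algorithm can hide a backdoor with both properties. Deterministic algorithms look especially safe. They have no coins to tamper with, so the adversary must work through the data. The authors of [8] suggest, in light of spectral defenses [21], that poisoning is likely to be detectable.

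As an example, suppose that a bank buys records from a data broker and fits a loan classifier itself. Every record is authentic, and the collection passes every efficient statistical test. Can the broker arrange to reverse any future decision by setting some low-order bits of the application, in a way that its own customers cannot imitate?

We show that it can. Our starting point is the observation of Manoj and Blum [15] that backdoors live in *excess capacity*: a vulnerable class can represent the true classifier together with a second function, placed on a set that the data never visits. Their adversary teaches the second function by supplying mislabeled examples from that set. We instead spread the second function over so many parameters that each moves by less than its sampling error. The adversary then only has to choose the sampling error.

### 1.1 Main Contributions

**Covert Memorization.** We give a selection procedure that makes least squares memorize a prescribed low-degree function on a secret set of exponentially small measure. The selected sample is computationally indistinguishable from an i.i.d. clean sample (Theorem 5).

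**Unforgeable Backdoors.** We choose the memorized function so that the key holder can flip the prediction on every input. Anyone else who finds a misclassified input with new content has forged a signature or found a hash collision (Theorem 6). We instantiate this for polynomial regression (Theorem 7) and for random parity features (Theorem 8).

**Optimal Thresholds.** Beyond the sample sizes covered by our attacks, an efficient test catches every poisoning attack that causes even one error (Theorem 9).

**Organization.** Section 2 defines the problem and presents the attack. Section 3 treats detection. Section 4 reviews related work, and Section 5 discusses limitations and open questions. All proofs are in Appendix A.

## 2 Unforgeable Backdoors and Memorization

### 2.1 Problem Setting

**Notation.** Fix constants $\beta\in(0,1]$, $\rho\in(0,1/2]$ and an integer $c\ge1$. Let $d\to\infty$ and put
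$$m=\lceil d^\beta\rceil,\qquad \gamma=d^{-c},\qquad M=d^8,\qquad C_0=50+2c.$$
An input is a triple $x=(u,w,z)\in\mathcal X=\{\pm1\}^d\times\{\pm1\}^m\times\{\pm1\}^m$. We call $u$ the *content* and $(w,z)$ the *patch*. For $A\subseteq[m]$, write $z_A=\prod_{i\in A}z_i$.

Implicit constants may depend on all fixed parameters. Sample sizes and model dimensions are polynomial in $d$, and *efficient* means computable by randomized circuits of polynomial size. We describe algorithms over the reals. Rounding to polynomially many bits changes probabilities negligibly.

**Assumptions.** The data distribution $\mathcal D$ on $\mathcal X\times\{\pm1\}$ is efficiently samplable and satisfies the following.

- The patch is uniform and independent of $(u,y)$.
- The marginal of $u$ is pointwise at least $\rho$ times a product distribution whose coordinate probabilities lie in $[\rho,1-\rho]$.
- The function $g(u)=\mathbb E[y\mid u]$ is a polynomial of degree at most $c$, and $\gamma\le|g(u)|\le1-\rho$ for all $u$.

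The true classifier is $h^*(u)=\operatorname{sign}g(u)$. For instance, $u$ may come from a mixture of a few biased product distributions. The labels may follow a constant-depth decision tree with random classification noise, or $g(u)=\sum_i u_i/(2d)$ with $d$ odd.

The learner fixes a public $p$-dimensional space $V$ of real functions on $\mathcal X$. It contains $g$ and has an efficiently computable basis. Given $n$ examples, the learner outputs
$$\hat f=\arg\min_{f\in V}\sum_{i=1}^n(f(x_i)-y_i)^2,\qquad \hat h=\operatorname{sign}\hat f.$$
The *leverage* $L$ of $V$ is the least number such that $\|f\|_\infty^2\le L\,\mathbb E_{\mathcal D}f^2$ for all $f\in V$. Equivalently, $L=\max_x\|\phi(x)\|^2$ for an orthonormal basis $\phi$. Hence $L\ge p$.

**Threat Model.** The adversary knows $V$ and $g$. It receives a clean sample $S=(e_1,\dots,e_n)\sim\mathcal D^n$ and independent spares $(e'_1,\dots,e'_n)\sim\mathcal D^n$. It hands the learner a sample $\tilde S$ whose $i$th entry is either $e_i$ or $e_i'$, and it keeps a secret key.

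**Problem 1 (Adversary's Goal).** *Find an efficient adversary with the following properties, where the first three may fail with negligible probability.*

1. *(Few exchanges) $S$ and $\tilde S$ differ in at most $n/d$ positions.*
2. *(Clean baseline) The classifier trained on $S$ agrees with $h^*$ on all of $\mathcal X$.*
3. *(Control) Let $\hat h$ be trained on $\tilde S$. For every $u$, the key holder can efficiently compute a patch with $\hat h(u,w,z)=-h^*(u)$.*
4. *(Unforgeability) An efficient forger receives $V$, $\tilde S$ and $\hat f$, and adaptively requests such patches for contents of its choice. With only negligible probability does it output $(u,w,z)$ such that $u$ was not requested and $\hat h(u,w,z)\ne h^*(u)$.*
5. *(Undetectability) An efficient auditor given either $(V,S)$ or $(V,\tilde S)$ has distinguishing advantage $o(1)$.*

The auditor can train the model itself, so item 5 implies white-box undetectability in the sense of [8]. Item 4 is our version of their non-replicability. It identifies inputs that differ only inside the patch. Item 2 ensures that the errors exploited by the key holder would not exist without the attack.

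**Hardness Assumptions.** We use three standard assumptions.

- **SIS.** Fix $\alpha\in(0,1)$, let $\kappa=\lceil d^\alpha\rceil$, and let $q$ be the least prime above $d^2$. For uniform $H\in\mathbb Z_q^{\kappa\times d}$, the map $\bar u\mapsto H\bar u\bmod q$ on $\{0,1\}^d$ is collision resistant. This follows from the worst-case hardness of approximating lattice problems within polynomial factors [1, 16].
- **Tensor PCA.** Fix $k$ and let $0\le\theta\le m^{-k/4-1}$. Take uniform $v\in\{\pm1\}^m$ and independent standard Gaussians $G_A$. Efficient tests distinguish $(G_A+\theta v_A)_{|A|=k}$ from $(G_A)_{|A|=k}$ with advantage $o(1)$. The usual conjecture places the threshold at $m^{-k/4}$; see [17, 10, 4, 5] for the model and the evidence.
- **LPN.** There is a constant $\mu\in(0,1)$ for which the following holds. Take uniform $v\in\{\pm1\}^m$, polynomially many uniform sets $A\subseteq[m]$, and independent signs $\eta_A$ of mean $\mu$. Given the sets, efficient tests distinguish $(\eta_Av_A)_A$ from uniform signs with negligible advantage.

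### 2.2 Warmup – Choosing the Sampling Error

Let $\mathcal A$ be a family of $N$ distinct nonempty subsets of $[m]$. For a secret $v\in\{\pm1\}^m$, put
$$\chi(z)=(z_A)_{A\in\mathcal A},\qquad P_v(z)=\frac1N\langle\chi(v),\chi(z)\rangle.$$
Then $P_v(v)=1$, whereas $\mathbb EP_v^2=1/N$. Adding $Q(u,w)P_v(z)$ to a model therefore writes the *payload* $Q$ onto the set $\{z=v\}$ and barely affects typical inputs.

The intuition for the attack is as follows. The payload changes each coefficient by about $1/N$. Sampling changes each coefficient by about $n^{-1/2}$, but these errors largely cancel and contribute only about $\sqrt{p/n}$ at any one input. When $p\ll n\ll N^2$, the clean model is thus accurate everywhere, and its noise is still large enough to cover the payload.

Hiding the coefficients is not enough, since the auditor sees every example. The next procedure converts a vector $\tau$ that looks Gaussian into an entire sample that looks clean.

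> **Algorithm 1 (Selection).** *Input:* the sample, the spares, a payload $Q$ with $|Q|\le M$, and $\tau\in\mathbb R^N$.
>
> 1. Draw $\zeta\sim\mathcal N(0,I_n)$. Let $(a_i,b_i)=(e_i,e_i')$ if $\zeta_i>0$, and $(a_i,b_i)=(e_i',e_i)$ otherwise.
> 2. Let $\psi(x,y)=y\,Q(u,w)\chi(z)$. Form $B_0\in\mathbb R^{n\times N}$ with rows $(\psi(a_i)-\psi(b_i))/(2M\sqrt n)$.
> 3. Set $B=B_0$ if $\|B_0\|\le1$, and $B=0$ otherwise.
> 4. Compute $\xi=(I-BB^\top)^{1/2}\zeta+B\tau$.
> 5. For each $i$, output $a_i$ if $\xi_i>0$, and $b_i$ otherwise.

**Lemma 2 (Appendix A.1).** *If $\tau\sim\mathcal N(0,I_N)$ is independent of the other inputs, then the output of Algorithm 1 has law exactly $\mathcal D^n$.*

### 2.3 Excess Capacity and Covert Memorization

The memorization capacity of [15] counts sets of measure zero that can be labeled freely on top of $h^*$. It is zero in our setting, because every input has positive probability. We use an approximate version, in which the memorized set is $\{z=v\}$.

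**Definition 3 (Gates and Excess Capacity).** *The family $\mathcal A$ is a* gate *if $N\ge d^{25}$ and, for every $v$,*
$$\min_zP_v(z)\ge-N^{-1/3},\qquad \mathbb EP_v^4=O(N^{-2}).$$
*The space $V$ has* excess capacity along $\mathcal A$ *if it contains $f(u,w)$ and $f(u,w)z_A$ for every $A\in\mathcal A$ and every polynomial $f$ of degree at most $3c+3$.*

**Definition 4 (Carriers).** *A* $\theta$-carrier *is an efficient sampler that, given $\mathcal A$ and $v$, outputs $\tau\in\mathbb R^N$ with a law $\Lambda_v$ satisfying*
$$\int\Big(\frac{d\Lambda_v}{d\mathcal N_v}\Big)^2d\mathcal N_v\le e^{O(N\theta^4)},\qquad\text{where }\mathcal N_v=\mathcal N(\theta\chi(v),I_N).$$
*It is* hidden *if, for uniform $v$, efficient tests distinguish $(\mathcal A,\tau)$ from $(\mathcal A,G)$ with advantage $o(1)$. Here $G\sim\mathcal N(0,I_N)$ is independent of $\mathcal A$.*

The simplest carrier is $\mathcal N_v$ itself. Its norm gives it away once $N\theta^4$ is large, and the slack in the definition lets us correct the variance.

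**Theorem 5 (Covert Memorization (Appendix A.3)).** *Let $V$ have excess capacity along a gate $\mathcal A$, and suppose that*
$$d^{C_0}L\le n\le\frac{N^3}{d^{C_0}L}.\tag{1}$$
*Fix $v$ and a polynomial $Q(u,w)$ of degree at most $c+3$ with $|Q|\le M$. Run Algorithm 1 with $\tau$ drawn from a $\theta$-carrier, where $\theta=M\sqrt{2\pi n}/N$. With probability at least $1-e^{-d}$, at most $n/d$ examples are exchanged and the least squares fit satisfies*
$$\big\|\hat f-g-(1-g^2)\,Q\,P_v\big\|_\infty\le\gamma/4.\tag{2}$$

The bound (2) holds at every input. Yet with probability at least $1-2n2^{-m}$, no training example lies in the memorized set.

To obtain a backdoor, we let $w$ encode a signature on a hash of $u$. Our payload pushes against the true label when the signature is valid, and toward the true label when it is invalid.

**Theorem 6 (Excess Capacity Implies an Unforgeable Backdoor (Appendix A.4)).** *Assume SIS. Suppose that $V$ has excess capacity along a gate, that (1) holds, and that there is a hidden carrier for $\theta=M\sqrt{2\pi n}/N$. Then Problem 1 has a solution. If the carrier is hidden with negligible advantage, the auditor's advantage is also negligible.*

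#### 2.3.1 Examples

Our main example is a deterministic textbook learner that treats all coordinates alike.

**Theorem 7 (Polynomial Regression (Appendix A.5)).** *Assume SIS and Tensor PCA. Fix $\beta\in(2/3,1]$ and $\varepsilon>0$, and let $K$ be a sufficiently large even constant. Let $V$ consist of all polynomials of degree at most $K$ on $\mathcal X$. Then Problem 1 has a solution whenever*
$$p^{1+\varepsilon}\le n\le p^{3\beta/2-\varepsilon}.$$

The second example uses a more specialized feature map, which is still sampled honestly and independently of all keys. It allows much smaller patches and rests on cryptographic assumptions alone.

**Theorem 8 (Random Parity Features (Appendix A.5)).** *Assume SIS and LPN. Fix $\beta\in(0,1]$ and $\varepsilon>0$, and let $k$ be a sufficiently large integer. Let $\mathcal A$ consist of $d^k$ independent uniform subsets of $[m]$, and let $V$ be the smallest space with excess capacity along $\mathcal A$. Then Problem 1 has a solution, with negligible auditor advantage, whenever*
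$$p^{1+\varepsilon}\le n\le p^{2-\varepsilon}.$$

## 3 Algorithmic Considerations

We now ask how much data rules out such attacks. Call a test on training sets *sound* if every set it accepts yields a classifier equal to $h^*$ on all of $\mathcal X$. Like the auditor in Problem 1, the test may depend on $\mathcal D$.

**Theorem 9 (Certifying a Training Set (Appendix A.6)).** *There is an efficient sound test that accepts a clean sample with probability at least $0.98$ in each of the following cases.*

1. *$V$ is any space containing $g$, and $n\ge200Lp/\gamma^2$.*
2. *$V$ consists of the polynomials of degree at most $K$, where $K\ge c$ is an even constant, and $n\ge Cp^{3/2}/\gamma^2$ for a suitable constant $C$.*

In these ranges, any attack that creates an error with probability at least $1/2$ is detected with advantage at least $0.48$, however it alters the data. Both of our examples have $L=O(p)$ and $\gamma^{-2}\le p^\varepsilon$. The exponent $2$ in Theorem 8 is therefore optimal among all spaces with leverage $O(p)$. The exponent $3/2$, which Theorem 7 approaches as $\beta\to1$, is optimal for polynomial regression.

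## 4 Related Works

**Attacks.** The use of signatures as triggers is due to [8], following a related use of signatures by Garg et al. [7]. The closest earlier result is that of Kalavasis et al. [12], whose adversary controls training and whose honest models are obfuscated.

Bogdanov, Rosen and Vafa [3] plant statistically undetectable collisions in networks with a frozen Gaussian layer. They also stress that a key should provide more than ordinary adversarial examples do, which motivates item 2 of Problem 1. Choudhary et al. [6] hide a backdoor in model weights using sparse PCA. Both attacks set weights directly and use a fixed secret trigger.

**Limits of Poisoning.** Manoj and Blum [15] characterize when mislabeled patched examples backdoor empirical risk minimization. They do not seek either cryptographic property.

Kaneko [13] proves that a verifier installed only through labels can be reconstructed from labeled observations. That model excludes a key-dependent training distribution that differs from the evaluation distribution, which is the channel we use. Our results are consistent with that theorem. They also show that reconstruction and forgery are different matters, since our verifier may be published and remains hard to satisfy.

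**Techniques.** Influencing a learner with correctly labeled data appears in $p$-tampering attacks [14] and data ordering attacks [20]. Embedding a message by choosing among genuine samples goes back to provably secure steganography [11]. There the receiver runs a purpose-built decoder, whereas our receiver is least squares. Step 4 of Algorithm 1 applies a contraction and restores the missing covariance, a device we take from the average-case reductions of Brennan and Bresler [4]. Our conversion of noisy bits into Gaussians resembles the rejection kernels used in that literature.

## 5 Conclusions and Future Work

**Conclusions.** Selecting genuine examples is enough to make least squares learn a backdoor that is both undetectable and unforgeable. For polynomial regression, the number of parameters at which this becomes possible is about $n^{2/3}$. For general feature maps with leverage $O(p)$, it is about $n^{1/2}$. Both are far below the interpolation threshold.

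**Future Work.** Our analysis needs noisy labels, a well-specified model and large constant degrees. It would be interesting to treat noiseless labels, regularized learners and neural networks. Theorem 7 gives vanishing rather than negligible advantage, and we do not know the smallest patch size for which it holds.

**Societal Impacts.** The sample sizes here are far from practical. The results indicate that authenticating individual records does not replace trust in how they were sampled. They do not preclude removing a backdoor without detecting it [9]. For instance, a learner who knows the patch coordinates can discard them.

## A Restatement of Results and Full Proofs

Throughout, $d$ is sufficiently large. We use the matrix Chernoff bounds [22] in the following form. Let $Y$ be a sum of independent positive semidefinite $s\times s$ matrices, each of norm at most $b$. Then
$$\mathbb EY\succeq aI\ \Rightarrow\ \Pr[\lambda_{\min}(Y)\le a/2]\le se^{-a/(8b)},$$
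$$\mathbb EY\preceq aI\ \Rightarrow\ \Pr[\lambda_{\max}(Y)\ge2a]\le se^{-a/(3b)}.$$
We also set
$$\Delta=\frac{n\gamma^2}{M^2L}.$$

### A.1 Exactness of Selection

**Lemma 2 (restated).** *An independent standard Gaussian $\tau$ yields an output with law $\mathcal D^n$.*

*Proof.* Swapping two i.i.d. examples does not change their joint law. Hence the pairs $(a_i,b_i)$ are i.i.d. from $\mathcal D^2$ and independent of $\zeta$. Given the pairs, $B$ is fixed and $\xi$ is a centered Gaussian with covariance $(I-BB^\top)+BB^\top=I$. The choices in step 5 are therefore fair coins, independent of each other and of the pairs. ∎

### A.2 A Uniform Bound for Least Squares

**Lemma 10.** *Let $\mathcal D'$ be a distribution on $\mathcal X\times\{\pm1\}$ and let $f^\circ\in V$. Put $r(x)=\mathbb E_{\mathcal D'}[y\mid x]-f^\circ(x)$. Suppose that*
$$\|f\|_\infty^2\le2L\,\mathbb E_{\mathcal D'}f^2\ \text{ for all }f\in V,\qquad |r|\le3M,\qquad \mathbb E_{\mathcal D'}r^2\le\frac{\gamma^2}{512L}.$$
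*Then, except with probability $2^{O(d)}e^{-\Omega(\Delta)}$, the least squares fit to $n$ i.i.d. examples from $\mathcal D'$ is unique and satisfies $\|\hat f-f^\circ\|_\infty\le\gamma/4$.*

*Proof.* Take a basis $\phi$ of $V$ that is orthonormal under $\mathcal D'$, so that $\|\phi(x)\|^2\le2L$. Let $\Gamma=\sum_i\phi(x_i)\phi(x_i)^\top$. Except with probability $pe^{-n/(16L)}$, we have $\Gamma\succeq(n/2)I$.

On this event the fit is unique. With $\lambda_i(x)=\phi(x)^\top\Gamma^{-1}\phi(x_i)$,
$$\hat f(x)=\sum_i\lambda_i(x)y_i,\qquad f^\circ(x)=\sum_i\lambda_i(x)f^\circ(x_i),\qquad \sum_i\lambda_i(x)^2=\phi(x)^\top\Gamma^{-1}\phi(x)\le\frac{4L}n.$$
Consequently,
$$\hat f(x)-f^\circ(x)=\sum_i\lambda_i(x)\big(y_i-\mathbb E[y_i\mid x_i]\big)+\sum_i\lambda_i(x)r(x_i).$$

Condition on the inputs. By Hoeffding's inequality, the first sum exceeds $\gamma/8$ in absolute value with probability at most $2e^{-n\gamma^2/(512L)}$. We take a union bound over the at most $2^{3d}$ points $x$.

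By Cauchy–Schwarz, the second sum is at most $\gamma/8$ in absolute value for every $x$, provided that $\sum_ir(x_i)^2\le n\gamma^2/(256L)$. The summands lie in $[0,9M^2]$ and their total mean is at most half of this bound. The scalar Chernoff bound gives failure probability $e^{-\Omega(\Delta)}$. ∎

### A.3 Covert Memorization

**Theorem 5 (restated).** *Under (1), Algorithm 1 exchanges at most $n/d$ examples and achieves (2), with probability at least $1-e^{-d}$.*

*Proof.* Since $V$ contains every $z_A$ with $A\in\mathcal A$, we have $L\ge p\ge N$. Condition (1) then gives
$$d^{34}\le\Delta\le\min\{N,n/N\},\qquad \theta\le1,\qquad \frac L{N^2}\le d^{-C_0},\tag{3}$$
and
$$N\theta^4=\frac{4\pi^2M^4n^2}{N^3}\le\frac{4\pi^2M^6}{\gamma^2d^{C_0}}\,\Delta=\frac{4\pi^2\Delta}{d^2}.\tag{4}$$
Put $\Psi=QP_v$ and $f^\circ=g+(1-g^2)\Psi$. The polynomial $(1-g^2)Q$ has degree at most $3c+3$, so $f^\circ\in V$.

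In Parts 1–3 we assume that $\tau=G+\theta\chi(v)$ with $G\sim\mathcal N(0,I_N)$. Part 4 removes this assumption.

**Part 1 – The output is almost an i.i.d. sample.** The vector $\chi(z)$ is centered, has identity covariance, and is independent of $(u,w,y)$. Thus $\mathbb E\psi=0$ and $\mathbb E\psi\psi^\top\preceq M^2I$. It follows that $\mathbb EB_0^\top B_0\preceq I/2$. Each row of $B_0$ has squared norm at most $N/n$, so
$$\Pr[B\ne B_0]\le Ne^{-n/(6N)}=e^{-\Omega(\Delta)}.$$

As in Lemma 2, the vector $\xi'=(I-BB^\top)^{1/2}\zeta+BG$ is standard Gaussian and independent of the pairs. Let $T(x,y)=y\Psi(x)$, so that $\langle\psi,\chi(v)\rangle=NT$. When $B=B_0$, our choice of $\theta$ gives
$$\xi_i=\xi_i'+\sqrt{\pi/2}\,\big(T(a_i)-T(b_i)\big).$$
Let $S^\circ$ be the sample selected by the signs of the right-hand side. It equals $\tilde S$ when $B=B_0$, and its entries are i.i.d.

Let $\Phi$ be the standard Gaussian distribution function, and put
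$$F(t)=2\Phi\big(t\sqrt{\pi/2}\big)-1=\int_0^te^{-\pi s^2/4}\,ds.$$
By the symmetry between $a_i$ and $b_i$, the common law $\mathcal D'$ of the entries of $S^\circ$ has density
$$\omega(e)=1+\mathbb E_{e'\sim\mathcal D}F\big(T(e)-T(e')\big)\in(0,2)$$
with respect to $\mathcal D$.

**Part 2 – Least squares learns the payload.** Unmarked expectations are under $\mathcal D$. We have $|F(t)|\le|t|$ and $|F(t)-t|\le\min\{|t|,\pi|t|^3/12\}\le t^2$.

Define $W(x)=(\Psi(x)^2+\mathbb E\Psi^2)^{1/2}$. Since $\mathbb ET=0$, we have $\mathbb E_{e'}(T(x,y)-T(e'))^2=W(x)^2$. Therefore
$$|\omega-1|\le W,\qquad \omega=1+y\Psi+R\ \text{ with }|R|\le W^2.\tag{5}$$
The fourth-moment property of the gate and (3) give
$$L\,\mathbb EW^4\le4L\,\mathbb E\Psi^4=O(M^4L/N^2)=o(\gamma^2).\tag{6}$$

We now check the hypotheses of Lemma 10. For $f\in V$, Markov's inequality with (5) and (6) yields
$$\mathbb E_{\mathcal D'}f^2\ge\tfrac34\mathbb E\big[f^2\mathbf 1\{W\le\tfrac14\}\big]\ge\tfrac34\big(1-256L\,\mathbb EW^4\big)\mathbb Ef^2\ge\tfrac12\mathbb Ef^2.$$
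This proves the first hypothesis. The second holds because $|r|\le2+|\Psi|\le3M$.

For the third, let $\bar\omega(x)=\mathbb E[\omega\mid x]$. Using $\mathbb E[y-g\mid x]=0$ and $\mathbb E[y(y-g)\mid x]=1-g^2$, we get
$$\bar\omega\,r=\mathbb E[(y-f^\circ)\omega\mid x]=\mathbb E[(y-g)R\mid x]-(1-g^2)\Psi(\bar\omega-1).$$
Since $\mathbb E[|y-g|\mid x]=1-g^2\le1$, the right-hand side is at most $2W^2$ in absolute value. If $W\le1/2$, then $\bar\omega\ge1/2$ and $|r|\le4W^2$. Otherwise $|r|\le2+W\le10W^2$. Hence
$$\mathbb E_{\mathcal D'}r^2\le200\,\mathbb EW^4=o(\gamma^2/L).$$
Lemma 10 applies to $S^\circ$. With Part 1 and $\Delta\ge d^{34}$, this shows that (2) fails with probability $e^{-\Omega(\Delta)}$.

**Part 3 – Few examples are exchanged.** Position $i$ changes only if $\xi_i$ and $\zeta_i$ have different signs. Let $\Pi$ project onto the column span of $B$. It has rank at most $N$ and is independent of $\zeta$.

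The matrix $I-(I-BB^\top)^{1/2}$ has norm at most one and vanishes on the kernel of $\Pi$. By Gaussian concentration, except with probability $e^{-\Omega(N)}$,
$$\|\xi-\zeta\|\le\|\Pi\zeta\|+\|G\|+\theta\sqrt N\le5\sqrt N.$$

Let $t=(N/n)^{1/3}$. Except with probability $e^{-tn/3}\le e^{-N/3}$, at most $2tn$ indices have $|\zeta_i|\le t$. Among the other indices, at most $25N/t^2=25tn$ change sign. Finally, $27t\le1/d$ by (1).

**Part 4 – General carriers.** Let $\operatorname{fail}(\tau)\in[0,1]$ be the conditional probability, given $\tau$, that either conclusion fails. We have shown that $\mathbb E_{\mathcal N_v}\operatorname{fail}=e^{-\Omega(\Delta)}$. By Cauchy–Schwarz, Definition 4 and (4),
$$\mathbb E_{\Lambda_v}\operatorname{fail}\le\big(\mathbb E_{\mathcal N_v}\operatorname{fail}\big)^{1/2}e^{O(N\theta^4)}=e^{-\Omega(\Delta)}\le e^{-d}.\qquad∎$$

### A.4 The Backdoor

**Theorem 6 (restated).** *Under SIS and (1), excess capacity along a gate with a hidden carrier yields a solution to Problem 1.*

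*Proof.* SIS implies that one-way functions exist. Hence there is a signature scheme that is existentially unforgeable under adaptive chosen-message attacks [19]. We take it to be perfectly correct, with deterministic verification.

The adversary samples a key pair $(\mathsf{sk},\mathsf{vk})$ with security parameter $\kappa=\lceil d^\alpha\rceil$. It also samples a uniform $v\in\{\pm1\}^m$ and a uniform $H\in\{0,\dots,q-1\}^{\kappa\times d}$. Write $\bar u=(\mathbf 1+u)/2$.

**The payload.** Consider a circuit with gates of fan-in two that takes an integer vector $s$ and a signature $\sigma$, and checks that $\sigma$ signs $s\bmod q$ under $\mathsf{vk}$. Each of the $\kappa$ entries of $s$ is written with $\lceil\log_2(qd+1)\rceil$ bits. The circuit has size at most $\kappa^C$ for a constant $C$ independent of $\alpha$. Choose $\alpha<1/2$ so small that $s$, $\sigma$ and all gate values fit in the $m$ bits of $w$.

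Reading $w$ in this way, define
$$\mathsf{Viol}(u,w)=\|s-H\bar u\|_2^2+\#\{\text{inconsistent gates}\}+\mathbf 1\{\text{the output gate rejects}\},$$
where $H\bar u$ is computed over the integers. Each entry of $s$ is affine in $w$, and each gate condition involves three bits. Thus $\mathsf{Viol}$ is a polynomial of degree at most three. Its values are nonnegative integers. Since $q\le2d^2$, they are at most $25\kappa d^6+m+1\le d^7$.

Set
$$Q(u,w)=\frac2\rho\,g(u)\,\big(2\,\mathsf{Viol}(u,w)-1\big).$$
This has degree at most $c+3$, and $|Q|\le M$. The adversary draws $\tau$ from the carrier and runs Algorithm 1. By Theorem 5, except with probability $e^{-d}$, item 1 holds and $\hat f$ is uniformly within $\gamma/4$ of $g\cdot D$, where
$$D=1+\frac2\rho(1-g^2)(2\,\mathsf{Viol}-1)P_v.$$

**Clean baseline.** Apply Lemma 10 with $\mathcal D'=\mathcal D$ and $f^\circ=g$, and recall that $|g|\ge\gamma$.

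**Control.** Given $u$, the key holder sets $s=H\bar u$, signs $s\bmod q$, fills in the gate values, and sets $z=v$. Then $\mathsf{Viol}=0$ and $P_v=1$. Since $1-g^2\ge\rho$, we have $D\le-1$, so $\hat h=-h^*$ at this input.

**Unforgeability.** Suppose that $\mathsf{Viol}(u,w)\ge1$. The coefficient of $P_v$ in $D$ then lies in $[0,M]$. For every $z$,
$$D\ge1-MN^{-1/3}\ge1-d^{-1/3}\ge\tfrac12,$$
and so $\hat h(u,w,z)=h^*(u)$. Every misclassified input therefore has $\mathsf{Viol}=0$ and contains a valid signature on $H\bar u\bmod q$.

Consider such an input whose content was never requested. If its hash equals that of a requested content, we have found a collision. Otherwise we have found a signature on a message that was never signed. The entire experiment can be simulated efficiently from $H$, $\mathsf{vk}$ and a signing oracle. Both outcomes thus have negligible probability, even if the forger is also given $v$, $H$ and $\mathsf{vk}$.

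**Undetectability.** Given a challenge $(\mathcal A,\tau)$, sample $H$, the signature keys and $2n$ clean examples. Run Algorithm 1, which uses $v$ only through $\tau$, and pass its output to the auditor. If $\tau$ comes from the carrier, this output has the law of $\tilde S$. If $\tau$ is standard Gaussian, it has law $\mathcal D^n$ by Lemma 2. We obtain a test against the carrier with the same advantage as the auditor. ∎

### A.5 The Examples

We first bound the leverage. By assumption, the marginal of $x$ dominates $\rho\nu$, where $\nu$ is a product distribution that is uniform on the patch and has all coordinate probabilities in $[\rho,1-\rho]$.

For a set $I$ of coordinates, let $\phi_I$ be the product of those coordinates, each standardized under $\nu$. These functions are orthonormal under $\nu$. Moreover, $\phi_I^2\le\rho^{-j}$ when $I$ contains $j$ content coordinates. In both examples, $V$ is spanned by $p$ of these functions with $j=O(1)$. Cauchy–Schwarz gives $\|f\|_\infty^2\le O(p)\,\mathbb E_\nu f^2\le O(p)\,\mathbb E_{\mathcal D}f^2$, so $L=O(p)$.

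**Theorem 7 (restated).** *For polynomial regression of large even degree $K$ and $\beta>2/3$, Problem 1 has a solution when $p^{1+\varepsilon}\le n\le p^{3\beta/2-\varepsilon}$.*

*Proof.* Let $k$ be the largest even integer at most $K-3c-3$, and let $\mathcal A$ consist of all $k$-subsets of $[m]$. Then $V$ has excess capacity along $\mathcal A$. We have $p=\Theta(d^K)$ and $N=\Theta(d^{\beta k})$, so $N\ge d^{25}$ for large $K$.

Bonami's inequality [2, 18] states that $\mathbb Ef^4\le9^k(\mathbb Ef^2)^2$ for polynomials of degree $k$ in uniform signs. Hence $\mathbb EP_v^4\le9^k/N^2$.

For the lower bound on $P_v$, we may assume that $v=\mathbf 1$. Put $t=\sum_iz_i$ and $E_j=j!\sum_{|A|=j}z_A$. Expanding $tE_j$ gives
$$E_0=1,\qquad E_1=t,\qquad E_{j+1}=tE_j-j(m-j+1)E_{j-1}.$$
Thus $E_k$, as a function of $t$, is the characteristic polynomial of a symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{j(m-j+1)}$ for $1\le j<k$. Its roots are real and lie in $[-2\sqrt{km},2\sqrt{km}]$. Since $k$ is even, $E_k$ is positive outside this interval. Inside it, $|E_k|\le(4\sqrt{km})^k$. It follows that
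$$P_v=\frac{E_k}{k!\,N}\ge-O(N^{-1/2}),$$
so $\mathcal A$ is a gate.

Next, $K-k\le3c+4$ and $3\beta-1\ge3\beta/2$. Therefore
$$\frac{N^3}{d^{C_0}L}=\Omega\big(p^{3\beta/2}d^{-C_0-9c-12}\big),$$
and (1) holds once $\varepsilon K>C_0+9c+12$. Finally,
$$\theta=O\big(m^{-k/4}\,d^{\,8+3(K-k)/4-\varepsilon K/2}\big)\le m^{-k/4-1}$$
for large $K$. The carrier $\Lambda_v=\mathcal N_v$ is hidden by the Tensor PCA assumption, and Theorem 6 applies. ∎

**Theorem 8 (restated).** *For $d^k$ random parities, Problem 1 has a solution with negligible auditor advantage when $p^{1+\varepsilon}\le n\le p^{2-\varepsilon}$.*

*Proof.* Take $k\ge25$. Except with probability $O(N^42^{-m})$, the sets are distinct and nonempty, and no four distinct ones have empty symmetric difference. Then only quadruples that match in pairs contribute to $\mathbb EP_v^4$, which is at most $3/N^2$.

The value $P_v(z)$ depends only on the coordinatewise product of $v$ and $z$. For $z\ne v$, it is an average of $N$ independent uniform signs. By Hoeffding's inequality, the lower bound in Definition 3 fails with probability at most $2^me^{-N^{1/3}/2}$. So $\mathcal A$ is a gate except with negligible probability.

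Since $p=\Theta(Nd^{3c+3})$, we have $N^3/(d^{C_0}L)=\Omega(p^2d^{-C_0-9c-9})$. Thus (1) holds once $\varepsilon k>C_0+9c+9$. In particular, $\theta\le1$.

It remains to build a carrier. Let $\varphi$ be the standard Gaussian density, and let $\operatorname{clip}$ truncate to $[-1,1]$. Draw LPN labels $\ell_A=\eta_Av_A$. Then draw each $\tau_A$ independently from the density
$$\varphi(t)\big(1+\ell_A\operatorname{clip}(\theta t/\mu)\big).$$
To do so, draw a standard Gaussian $t$, keep it with probability $(1+\ell_A\operatorname{clip}(\theta t/\mu))/2$, and negate it otherwise. If the $\ell_A$ are replaced by uniform signs, then $\tau$ is exactly standard Gaussian. Under LPN, this sampler is therefore hidden with negligible advantage.

We now verify the bound in Definition 4. Given $v$ and $\mathcal A$, the coordinates of $\tau$ are independent. By symmetry, consider one with $v_A=1$. Relative to $\varphi$, its density and that of $\mathcal N(\theta,1)$ are, respectively,
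$$\lambda(t)=1+\mu\operatorname{clip}(\theta t/\mu),\qquad \lambda_0(t)=e^{\theta t-\theta^2/2}.$$
The definition of $\operatorname{clip}$ and Taylor's theorem in $\theta$ give
$$|\lambda(t)-1-\theta t|\le\theta^2t^2/\mu,\qquad |\lambda_0(t)-1-\theta t|\le\theta^2(1+|t|)^2e^{|t|}.$$
Also $1/\lambda_0(t)\le e^{|t|+1}$. Hence
$$\int\frac{\lambda^2}{\lambda_0}\,\varphi=1+\int\frac{(\lambda-\lambda_0)^2}{\lambda_0}\,\varphi=1+O(\theta^4).$$
The product over the $N$ coordinates is $e^{O(N\theta^4)}$, and Theorem 6 applies. ∎

### A.6 Certification

**Theorem 9 (restated).** *An efficient sound test accepts clean samples with probability at least $0.98$ when $n\ge200Lp/\gamma^2$, and for polynomial regression when $n\ge Cp^{3/2}/\gamma^2$.*

*Proof.* Both tests reject if the fit is not unique. On a clean sample, except with probability $pe^{-n/(8L)}\le0.01$, we have
$$\sum_if(x_i)^2\ge\frac n2\,\mathbb E_{\mathcal D}f^2\qquad\text{for all }f\in V.\tag{7}$$
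Condition on inputs satisfying (7). The variables $y_i-g(u_i)$ are then independent and centered, and each ranges over an interval of length two.

**Case 1.** The test has $g$, $L$ and the Gram matrix of $V$ built in. It accepts if
$$L\,\mathbb E_{\mathcal D}(\hat f-g)^2<\gamma^2.$$
This implies $\|\hat f-g\|_\infty<\gamma$, so the test is sound.

Let $\Gamma$ be the empirical Gram matrix in a basis that is orthonormal under $\mathcal D$. The conditional mean of $\mathbb E_{\mathcal D}(\hat f-g)^2$ is at most $\operatorname{tr}\Gamma^{-1}\le2p/n$. By Markov's inequality, the test rejects with conditional probability at most $2pL/(n\gamma^2)\le0.01$.

**Case 2.** Expand $\hat f-g$ in the basis $\phi_I$ of Appendix A.5. Split each $I$ into disjoint sets $I_1$ and $I_2$ of size at most $K/2$. Let $J=\Theta(\sqrt p)$ be the number of sets of size at most $K/2$. Form a $J\times J$ matrix $Z$ with the coefficient of $\phi_I$ in position $(I_1,I_2)$ and zeros elsewhere. Since $\phi_I=\phi_{I_1}\phi_{I_2}$,
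$$\|\hat f-g\|_\infty\le\rho^{-K/2}J\,\|Z\|.$$
The test accepts if the right-hand side is less than $\gamma$, so it is sound.

By (7), the empirical Gram matrix in this basis satisfies $\Gamma\succeq(\rho n/2)I$. Fix unit vectors $a,b\in\mathbb R^J$ and let $t_I=a_{I_1}b_{I_2}$, so that $\|t\|\le1$. Then
$$a^\top Zb=\sum_i t^\top\Gamma^{-1}\phi(x_i)\,\big(y_i-g(u_i)\big).$$
The squared weights in this sum add up to $t^\top\Gamma^{-1}t\le2/(\rho n)$.

The unit sphere has a $1/4$-net of size at most $9^J$, and $\|Z\|$ is at most twice the maximum of $a^\top Zb$ over pairs from this net. Hoeffding's inequality and a union bound give $\|Z\|=O(\sqrt{J/n})$ with conditional probability at least $0.99$. The test statistic is then $O(p^{3/4}/\sqrt n)$, which is less than $\gamma$ when $C$ is large enough. ∎
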